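\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Load Balancing across Green Datacenters:\\ a Short Proof of the Mean Field Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neglia, Sereno and Bianchi modeled a federation of micro-datacenters as a stable $M/M/N$ queue whose servers have independent on/off renewable sources, and whose scheduler prefers idle servers with the source on. Using a limit theorem for differential inclusions, they found the mean field behaviour and a closed formula for the steady state. We derive these results from one elementary inequality for the fraction of servers that are idle and have renewable power. The same inequality shows that the fluid trajectory is unique, which they left open, and it covers an initial backlog of jobs. A separate short calculation proves the steady state formula without any fluid limit, with mean square error at most $5/N$ for every $N$ and every load below one.
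\end{abstract}

\section{Introduction}
Datacenters at distant sites see different weather, so a scheduler that serves all of them can save grid energy by sending jobs where the sun is shining. Neglia, Sereno and Bianchi~\cite{nsb} quantified this saving for $N$ identical single-server datacenters with load $\rho<1$ and service rate $\mu$. In their Markov model each site, independently of the others, turns sunny at rate $\nu_S$ and cloudy at rate $\nu_C$.

Two extreme situations suggest the answer. If sunny datacenters are never idle, the fraction of datacenters working on renewable energy is the fraction that is sunny, $s^*=\nu_S/(\nu_S+\nu_C)$. If instead every job finds an idle sunny datacenter, a share $(\nu_S+\mu)/(\nu_S+\nu_C+\mu)$ of its expected service time is spent in the sun. The main result of~\cite{nsb} is that, as $N$ grows, the system follows a fluid model in which the fraction working on renewable energy settles at the smaller of the two predictions:
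\begin{equation}
\label{e:bstar}
b^*=\min\left\{s^*,\ \rho\,\frac{\nu_S+\mu}{\nu_S+\nu_C+\mu}\right\}.
\end{equation}

The obstacle to a proof is that the drift jumps when the last idle sunny datacenter is taken. We deal with it by counting the \emph{idle} sunny datacenters instead of the busy ones. The jump then becomes a nonnegative term that acts only when the count is zero. Of two trajectories only the lower one can receive this push, so the push brings them closer, and it can be discarded when we bound their distance. The resulting inequality gives uniqueness, convergence as $N\to\infty$, convergence as $t\to\infty$, and the stationary limit, in a few lines each. The only estimate we import is Doob's inequality, applied to compensated jump processes.

Section~\ref{s:related} reviews earlier work and Section~\ref{s:problem} recalls the model. Section~\ref{s:fluid} states and proves the theorem. Section~\ref{s:exploit}, on which the theorem does not depend, bounds the error of~\eqref{e:bstar} for finite $N$.

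\section{Related Work}
\label{s:related}
Fluid limits for chains with Lipschitz drift go back to Kurtz~\cite{kurtz}; see~\cite{dn} for a survey. Discontinuous drifts are usually treated by one of three methods. Time-scale separation~\cite{hk}, applied to load balancing in~\cite{mblw}, identifies subsequential limits through the equilibrium of a fast process. The theory of differential inclusions~\cite{gg,rs} convexifies the drift and shows that the chain stays near a set of solutions. Finally, a martingale representation can be combined with the continuity of a reflection map, as in~\cite[Section 7.2]{ptw}.

Our argument is nearest in spirit to the third method, and its ingredients are classical. Formula~\eqref{e:explicit} is Skorokhod's solution of the reflection problem~\cite{skorokhod}, and discarding a reflection term because of its sign is the device behind Tanaka's uniqueness proof~\cite{tanaka}. Lemma~\ref{l:comparison} is a Gronwall-type estimate. Because it retains the exponential decay of the initial error, it also handles the steady state, with no compactness argument. Section~\ref{s:exploit} sets the stationary drift of a square to zero, following Kingman~\cite{kingman} and Eryilmaz and Srikant~\cite{es}. Mean square errors of order $1/N$ were obtained for smooth mean field models by Ying~\cite{ying}.

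The closest work is~\cite{nsb} itself, to which the model, the fluid equations and formula~\eqref{e:bstar} are due. We know of no other proof for this model. That paper applies Kurtz's theorem to two coordinates and the theorem of Gast and Gaujal~\cite{gg} to the third. It then studies the solutions of the inclusion in two regimes, and relies on the link between attractors and stationary laws~\cite{blb}. Since uniqueness is left open there, convergence over finite horizons is obtained only to the set of solutions. We use none of these limit theorems, we do not separate the regimes, and we obtain convergence to one explicit trajectory.

\section{Problem}
\label{s:problem}
Jobs reach $N$ single-server datacenters in a Poisson stream of rate $N\lambda$ and need independent exponential service times of rate $\mu$. Each datacenter switches independently from cloudy to sunny at rate $\nu_S$, and back at rate $\nu_C$. An arriving job takes an idle sunny datacenter if there is one, and failing that an idle cloudy one. If all are busy, it waits in a common queue for the next free datacenter. Jobs in service do not move. All four rates are positive and, as in~\cite{nsb}, $\rho=\lambda/\mu<1$. We put $a=\nu_S+\nu_C+\mu$.

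Let $j^N$, $s^N$ and $b^N$ be the numbers of jobs, of sunny datacenters and of busy sunny datacenters, each divided by $N$. The fractions of busy datacenters and of idle sunny datacenters are
\[w^N=\min\{j^N,1\},\qquad i^N=s^N-b^N,\]
and $0\le i^N\le 1-w^N$. Omitting superscripts, each coordinate $x\in\{j,s,i\}$ jumps up by $1/N$ at rate $NU_x$ and down by $1/N$ at rate $ND_x$, where
\[
\begin{array}{c|c|c}
x & U_x & D_x\\ \hline
j & \lambda & \mu w\\
s & \nu_S(1-s) & \nu_C s\\
i & \mu(s-i)\ind{j\le1}+\nu_S(1-w-i) & \nu_C i+\lambda\ind{i>0}
\end{array}
\]
The indicator in $U_i$ records that a completion frees a datacenter only if no job is waiting. All entries lie in $[0,a]$. Since $i=0$ when $j>1$, the drift of $i$ is, in every state,
\begin{equation}
\label{e:drift}
U_i-D_i=h(j,s)-a\,i+\lambda\ind{i=0,\ j\le1},
\end{equation}
where
\[h(j,s)=\bigl(\mu s+\nu_S(1-j)-\lambda\bigr)\ind{j\le1}.\]
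The function $h$ takes values in $[-\lambda,a]$ and is continuous off the line $j=1$.

We use the standard martingale decomposition of a jump process with bounded rates (see~\cite{dn} or~\cite[Section 3]{ptw}):
\[x^N(t)=x^N(0)+\int_0^t(U_x-D_x)\,du+M_x(t),\]
where $M_x$ is a martingale with $\E M_x(t)^2=N^{-1}\E\int_0^t(U_x+D_x)\,du$. For a fixed horizon $T$, Doob's inequality $\E\sup_{t\le T}M_x(t)^2\le4\,\E M_x(T)^2$ gives
\begin{equation}
\label{e:noise}
\E\, m_N^2\le \frac{24aT}{N},\qquad\text{where } m_N=\max_{x\in\{j,s,i\}}\ \sup_{t\le T}|M_x(t)|.
\end{equation}

The chain is irreducible, and it is positive recurrent because $Nj^N$ is a stable $M/M/N$ queue and the other coordinates take finitely many values. Under its stationary law $Ns^N$ is binomial with parameters $N$ and $s^*$. Detailed balance for the queue gives, for bounded $\phi$,
\begin{equation}
\label{e:balance}
\E[w^N\phi(j^N)]=\rho\,\E\,\phi(j^N+1/N).
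\end{equation}
Taking $\phi=1$ and $\phi=\min\{\cdot,1\}$ yields $\E w^N=\rho$ and $\E (w^N)^2\le\rho(\rho+1/N)$. Thus, in steady state,
\begin{equation}
\label{e:marginals}
\E s^N=s^*,\quad \Var s^N\le\frac1{4N},\qquad \E w^N=\rho,\quad \Var w^N\le\frac1N .
\end{equation}
As $j^N=w^N$ whenever $w^N<1$, the stationary pair $(j^N,s^N)$ tends to $(\rho,s^*)$ in probability.

\section{Fluid Model}
\label{s:fluid}
The fluid equations for jobs and weather are
\begin{equation}
\label{e:js}
j'=\lambda-\mu\min\{j,1\},\qquad s'=\nu_S-(\nu_S+\nu_C)s .
\end{equation}
Both are solved by inspection. From $s_0$, the function $s$ relaxes exponentially to $s^*$. From $j_0$, the function $j$ decreases linearly until the backlog is cleared, at time $t_0=(j_0-1)^+/(\mu-\lambda)$, and then relaxes exponentially to $\rho$. In particular $j(t)=1$ for at most one $t$.

For the third coordinate we ask that $b$ be locally absolutely continuous, that $b=s$ on $[0,t_0)$, and that for almost every $t>t_0$
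\begin{equation}
\label{e:b}
b'=\lambda+\nu_S j-ab-r,\qquad b\le s,\quad 0\le r\le\lambda,\quad r\,(s-b)=0 .
\end{equation}
Here $r(t)$ is the rate at which jobs overflow to cloudy datacenters. Equation~\eqref{e:b} is the differential inclusion of~\cite{nsb}.

\begin{theorem}
\label{t:main}
Let $\rho<1$. In (a)--(c), assume that $(j^N,s^N,b^N)(0)$ tends in probability to a constant $(j_0,s_0,b_0)$.
\begin{enumerate}
\item[(a)] The fluid equations have exactly one solution $(j,s,b)$ starting from $(j_0,s_0,b_0)$.
\item[(b)] For every $T>0$, as $N\to\infty$,
\[\sup_{0\le t\le T}\bigl\|(j^N,s^N,b^N)(t)-(j,s,b)(t)\bigr\|\to0\quad\text{in probability.}\]
\item[(c)] As $t\to\infty$, $(j,s,b)(t)\to(\rho,s^*,b^*)$, with $b^*$ given by~\eqref{e:bstar}.
\item[(d)] Under the stationary laws, $(j^N,s^N,b^N)\to(\rho,s^*,b^*)$ in probability as $N\to\infty$.
\end{enumerate}
\end{theorem}

All three coordinates are handled by the following deterministic fact.

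\begin{lemma}
\label{l:comparison}
On $[0,T]$ let $\delta(t)=\delta(0)+\int_0^t v\,du+M(t)$, with $v$ integrable and $|M|\le m$. Suppose that $\sgn(\delta)\,v\le g-c|\delta|$ almost everywhere, for a constant $c\ge0$ and an integrable $g\ge0$. Then
\[|\delta(t)|\le e^{-ct}|\delta(0)|+\int_0^te^{-c(t-u)}g(u)\,du+2m .\]
\end{lemma}

\begin{proof}
The function $z=\delta-M-m$ is absolutely continuous, with $z'=v$ and $z\le\delta\le z+2m$. Where $z>0$ we have $\delta\ge z>0$, so $z'\le g-cz$. Hence $(e^{ct}z^+)'\le e^{ct}g$ almost everywhere. Integrating, and using $z^+(0)\le|\delta(0)|$, gives the bound for $\delta$. The same argument applies to $-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
\emph{Jobs and weather.} Each drift in~\eqref{e:js} is a nonincreasing function of its own coordinate. The lemma with $c=g=0$ therefore gives
\begin{equation}
\label{e:jsbound}
\sup_{t\le T}|x^N(t)-x(t)|\le|x^N(0)-x(0)|+2m_N,\qquad x\in\{j,s\}.
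\end{equation}
If $(j^N,s^N)(0)\to(j,s)(0)$ in probability, the right side tends to zero in probability by~\eqref{e:noise}. Since $j(t)=1$ for at most one $t$, bounded convergence then gives
\begin{equation}
\label{e:h}
\E\int_0^T|h(j^N,s^N)-h(j,s)|\,du\to0 .
\end{equation}

\emph{Idle sunny datacenters.} In terms of $i=s-b$, started from $i_0=s_0-b_0$, the conditions on $b$ are equivalent to
\begin{equation}
\label{e:i}
i'=h(j,s)-ai+r,\qquad i\ge0,\quad r\ge0,\quad r\,i=0\qquad\text{for a.e. }t>0.
\end{equation}
After $t_0$ this is a substitution. The bound $r\le\lambda$ is automatic, because $i'=0$ at almost every zero of $i$, so that $r=-h\le\lambda$ there. If $t_0>0$, then $i_0=0$ and $h=0$ on $[0,t_0)$. On that interval $i=0$ solves~\eqref{e:i}, and it is the only solution since $(i^2)'=-2ai^2$.

A solution of~\eqref{e:i} is
\begin{equation}
\label{e:explicit}
\begin{gathered}
i(t)=e^{-at}\bigl(y(t)+\ell(t)\bigr),\qquad\text{where}\\
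y(t)=i_0+\int_0^te^{au}h(j,s)\,du,\qquad \ell(t)=\max_{u\le t}\,(-y(u))^+ .
\end{gathered}
\end{equation}
Indeed $y+\ell\ge0$, and $\ell$ is locally Lipschitz, nondecreasing, and locally constant where $y+\ell>0$, so we may take $r=e^{-at}\ell'$. There is also a constant solution. Let
\[h^*=h(\rho,s^*)=as^*-\rho(\nu_S+\mu),\qquad i^*=(h^*)^+/a=s^*-b^* .\]
Then $(j,s,i)\equiv(\rho,s^*,i^*)$ satisfies~\eqref{e:js} and~\eqref{e:i}, with $r=(-h^*)^+$.

\emph{The main inequality.} By~\eqref{e:drift}, the drift of $i^N$ has the form~\eqref{e:i} too, with a term $r^N\ge0$ such that $r^Ni^N=0$. If $i^N>i$ then $r^N=0$, and if $i^N<i$ then $r=0$. In either case
\[\sgn(i^N-i)\,(r^N-r)\le0 .\]
So the lemma applies to $\delta=i^N-i$ with $c=a$, and for $t\le T$
\begin{equation}
\label{e:main}
\begin{split}
|i^N(t)-i(t)|\le{}& e^{-at}|i^N(0)-i(0)|+2m_N\\
&+\int_0^te^{-a(t-u)}|h(j^N,s^N)-h(j,s)|\,du .
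\end{split}
\end{equation}
This holds for every fluid solution, whatever its initial value. For the same reason it holds, with $m_N=0$, when the chain is replaced by a second fluid solution. The four claims now follow.

(a) Existence is~\eqref{e:explicit}. For two solutions with the same initial value, the right side of~\eqref{e:main} is zero.

(b) By~\eqref{e:noise} and~\eqref{e:h}, the right side of~\eqref{e:main} tends to zero in probability, uniformly in $t\le T$. Combine this with~\eqref{e:jsbound} and $b^N=s^N-i^N$.

(c) Apply~\eqref{e:main} to the given solution and the constant one. As $(j,s)(t)\to(\rho,s^*)$, we have $h(j,s)\to h^*$, and hence $i(t)\to i^*$.

(d) Start the chain from its stationary law and compare it with the constant solution. We saw in Section~\ref{s:problem} that $(j^N,s^N)(0)\to(\rho,s^*)$, so~\eqref{e:h} applies, and~\eqref{e:main} gives
\[\limsup_{N\to\infty}\E|i^N(T)-i^*|\le e^{-aT}.\]
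By stationarity the left side does not depend on $T$, so it is zero.
\end{proof}

\section{Exploiting the Model}
\label{s:exploit}
To use~\eqref{e:bstar} for a federation of a given size one needs an error bound. The variable $i^N$ provides one, because multiplying its drift by $i^N$ removes the discontinuous terms. The proof uses nothing from Section~\ref{s:fluid} except the notation $h^*$ and $i^*$, so it is also a direct route to the steady state formula.

\begin{proposition}
For every $N\ge1$ and all positive rates with $\rho<1$, the stationary law satisfies
\[b^*-\frac2{\sqrt N}\le\E\, b^N\le b^*,\qquad \E(b^N-b^*)^2\le\frac5N .\]
\end{proposition}

\begin{proof}
We omit the superscript $N$. The table of rates gives $U_i-D_i=a(H-i)+R$, where
\[H=\frac{\mu s+\nu_S(1-w)-\lambda}{a},\qquad R=\lambda\ind{i=0}-\mu s\ind{j>1}.\]
By~\eqref{e:marginals}, $H$ has mean $h^*/a$ and standard deviation at most $1/\sqrt N$. Since $j\ge1$ forces $i=0$, we have $iR=0$ and
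\[\E R\ge\lambda\Prob(j\ge1)-\mu\Prob(j>1)=0,\]
the equality being~\eqref{e:balance} with $\phi=\ind{\cdot>1}$.

The mean drift of $i$ is zero, so $\E i\ge\E H$. As $i\ge0$, this gives $\E i\ge i^*$. The mean drift of $i^2$ is zero as well, so
\[2a\,\E[i(i-H)]=\frac{\E[U_i+D_i]}{N}\le\frac{2a}{N}.\]
Let $d=(\E(i-i^*)^2)^{1/2}$. Using in turn $\E i\ge i^*\ge0$, then $i^*\ge\E H$ with the last display, and then the Cauchy--Schwarz inequality,
\begin{align*}
d^2\le\E[i(i-i^*)]&\le\E[i(H-\E H)]+\frac1N\\
&=\E[(i-i^*)(H-\E H)]+\frac1N\le\frac d{\sqrt N}+\frac1N .
\end{align*}
Hence $d\le(1+\sqrt5)/(2\sqrt N)$. Now $b^*-\E b=\E i-i^*$ lies in $[0,d]$, which proves the first claim. For the second, $b-b^*=(s-s^*)-(i-i^*)$ has $L^2$ norm at most $1/(2\sqrt N)+d<\sqrt{5/N}$.
\end{proof}

If a datacenter working on grid energy costs one per unit time, the mean cost per datacenter is $\rho-\E b^N$. The fluid cost $\rho-b^*$ used in~\cite{nsb} is therefore a lower bound for every $N$, and it is too low by at most $2/\sqrt N$. This includes the critical load, at which the two terms of~\eqref{e:bstar} coincide and the simulations of~\cite{nsb} show the slowest convergence.

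\section{Conclusions}
In the model of~\cite{nsb}, the discontinuity created by the priority rule can only reduce the distance between two trajectories of the idle sunny fraction. This observation gives inequality~\eqref{e:main}, from which a unique fluid limit and its steady state follow for every load below one. In equilibrium, the first two moment equations of the same variable give an error bound that does not depend on the rates.

\end{document}
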